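# Generic convergence of augmented subgradient methods for nonsmooth DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented subgradient method for minimizing a difference of convex (DC) function $f$ on $\mathbb R^n$ is known to approach critical points along subsequences when the initial level set is bounded. We strengthen this result for the objectives $f(x)-v^Tx$, with arbitrary finite convex components and no Łojasiewicz-type assumption. For all $v$ outside a set of Hausdorff dimension at most $n-1/3$, distinct critical points have distinct values, and this dimension bound is sharp. For such $v$ and a bounded level set, the whole sequence of the unmodified method converges. For exceptional $v$ it may diverge. Under the same level set assumption, a second method with the same oracle converges to the global minimizer at a nearly linear rate for almost every $v$. On a ball of radius $R$, with subgradients bounded by $L$ and $v$ uniform in a ball of radius $\sigma\le L$, it certifies global $\varepsilon$-optimality, for small $\varepsilon$, in $O((L/\sigma)^{n/2}\ln(\sigma R/\varepsilon))$ expected oracle calls. Up to a factor depending on $n$, this is optimal among methods required to solve every instance. The second method has nonconvex subproblems, and only oracle calls are counted.

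**Keywords** Nonsmooth optimization · DC optimization · Subgradients · Generic convergence · Smoothed complexity

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem

$$
\begin{cases}\text{minimize} & f^v(x)=f_1(x)-f_2(x)-v^Tx\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}
$$

where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and $v\in\mathbb R^n$. We write $f=f_1-f_2$ and treat the linear term as part of the first component. A point $x$ is *critical* if $v\in\partial f_1(x)-\partial f_2(x)$.

Bagirov, Hoseini Monjezi and Taheri [2] introduced the augmented subgradient method (ASM-DC) for such problems. Their main result [2, Theorem 3] assumes a bounded initial level set. It shows that the approximate critical points found by the method accumulate only at critical points. It does not give convergence of the sequence, a rate, or optimality of a limit. Earlier work on these questions falls into three groups.

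The first group obtains convergence of DC algorithms from Łojasiewicz-type inequalities [1, 3, 9]. A recent result of this kind [10] treats a second component that is a finite maximum of $C^{1,1}$ functions. General DC functions need not satisfy such inequalities.

The second group studies typical objectives. Linear perturbations of semialgebraic functions are analyzed in [4]. For general DC functions, Pavlica and Zajíček [13] and Fu, Pokorný and Rataj [8] bound the size of subdifferential graphs, using the cap coverings of Ewald, Larman and Rogers [7]. Such bounds limit the number of critical points for almost every $v$. This is enough for methods whose steps tend to zero, but the steps of the ASM-DC need not do so.

The third group seeks global minimizers by polyhedral approximation [15, 20]. Pirani [14] obtains iteration bounds of order $\varepsilon^{-d/2}$, where $d$ is a dimension parameter of the first component. Exponents of this form go back to Dudley [6]. Logarithmic bounds for partitioning methods are known under smoothness and nondegeneracy conditions at the minimizers [5, 11].

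We prove the following results for arbitrary $f_1$ and $f_2$.

- Outside a set of vectors $v$ of dimension at most $n-1/3$, the function $f^v$ is injective on its critical set (Theorem 2). The exponent is sharp (Proposition 5).
- For these $v$, the whole sequence of the unmodified ASM-DC converges under the hypothesis of [2] (Theorem 3). Some vectors $v$ must be excluded (Example 1).
- Under the same hypothesis, a second method converges nearly linearly to the global minimizer for almost every $v$ (Theorem 5). On a ball, in each fixed dimension, it has the optimal order of smoothed oracle complexity in the sense of Spielman and Teng [18] (Theorems 4 and 6).

To our knowledge these results are new. Section 2 collects the tools. Section 3 analyzes the two methods, Sect. 4 contains examples and lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

We denote by $B_r(x)$ the closed Euclidean ball, and put $B_r=B_r(0)$. The symbols $C_n,c_n$ stand for positive constants that depend only on $n$ and may change between occurrences. A *$t$-minimizer* on a set $X$ is a point of $X$ whose value is within $t$ of the minimum over $X$. An *oracle call* returns the value and one subgradient of each component at one point. The initial level set is $\mathcal L=\{x:f^v(x)\le f^v(x_0)\}$.

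For a convex function $\varphi:\mathbb R^n\to\mathbb R$ with conjugate $\varphi^*$, let

$$
\alpha_\varphi(x,\xi)=\varphi(x)+\varphi^*(\xi)-\xi^Tx\ge0,\qquad \partial_t\varphi(x)=\{\xi:\alpha_\varphi(x,\xi)\le t\}.
$$

If $\xi\in\partial\varphi(y)$, then $\alpha_\varphi(x,\xi)$ is the linearization error at $x$, and $(\alpha_\varphi(x,\xi),\xi)$ is an *augmented subgradient* in the terminology of [2]. The sets $\partial_t\varphi(x)$ are convex and compact, and uniformly bounded for bounded $x$ and $t$. Contracting $\partial_{Kt}\varphi(x)$ towards a point of $\partial\varphi(x)$ gives

$$
\operatorname{vol}\partial_{Kt}\varphi(x)\le K^n\operatorname{vol}\partial_t\varphi(x),\qquad K\ge1.\tag{2}
$$

For $\varphi=f_1+f_2$ we have

$$
\alpha_\varphi(x,\xi^1+\xi^2)\le\alpha_{f_1}(x,\xi^1)+\alpha_{f_2}(x,\xi^2).\tag{3}
$$

Every $\xi$ with $\varphi^*(\xi)<\infty$ has a splitting $\xi^1+\xi^2$ for which equality holds at all $x$ [16, Theorem 16.4].

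If a convex body $A$ has centroid $\zeta$, then $\zeta-A\subseteq n(A-\zeta)$; see [17]. We use three consequences.

- **(F1)** An affine function that is nonnegative on $A$ is bounded on $A$ by $n+1$ times its value at $\zeta$.
- **(F2)** $\operatorname{vol}(A-A)\le(n+1)^n\operatorname{vol}A$.
- **(F3)** If a convex body $A'\supseteq A$ has $\operatorname{vol}A'\le\theta\operatorname{vol}A$, then $A'-A'\subseteq C_n\theta(A-A)$.

For (F3), use John's theorem to choose coordinates with $B_1\subseteq A-A\subseteq B_{\sqrt n}$. By (F2), $\operatorname{vol}(A'-A')\le C_n\theta$. A point of norm $s$ in $A'-A'$ spans with $B_1$ a set of volume at least $c_ns$, so $s\le C_n\theta$.

We recall the method of [2], with stopping tolerance zero. Both algorithms in this paper are written for $v=0$. For general $v$, replace $f_1$ by $f_1-v^Tx$.

**Algorithm 1 (ASM-DC [2]).**

*Data:* $x_0$, $c_1,c_3\in(0,1)$, $c_2\in(0,c_1]$, $\tau_0\in(0,1]$, $\delta_0>0$. Iteration $l=0,1,\dots$ proceeds as follows.

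*Step 1.* Choose $\xi_i\in\partial f_i(x_l)$, $i=1,2$, and put $W=\{(0,\xi_1-\xi_2)\}$.

*Step 2.* Find the shortest vector $\bar w=(\bar\alpha,\bar\xi)$ in $\operatorname{conv}W$. If $\|\bar w\|<\delta_l$, end the iteration with $x_{l+1}=x_l$ and $(\tau_{l+1},\delta_{l+1})=c_3(\tau_l,\delta_l)$. We call this a *null iteration*.

*Step 3.* Put $d=-\bar\xi/\|\bar w\|$. If $f(x_l+\tau_ld)-f(x_l)>-c_1\tau_l\|\bar w\|$, choose $\xi\in\partial f_1(x_l+\tau_ld)$, add $(\alpha_{f_1}(x_l,\xi),\xi-\xi_2)$ to $W$, and return to Step 2.

*Step 4.* Put $x_{l+1}=x_l+\lambda d$, where $\lambda\ge0$ is the largest number with $f(x_l+\lambda d)-f(x_l)\le-c_2\lambda\|\bar w\|$. Leave $\tau_l$ and $\delta_l$ unchanged.

**Theorem 1** ([2, Proposition 7, Theorem 3 and its proof]) *Let $\mathcal L$ be bounded. Then every iteration of Algorithm 1 is finite, and infinitely many iterations are null. The points at which null iterations occur accumulate only at critical points.*

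## 3 Augmented subgradient methods

### 3.1 Augmented subgradients

The first proposition partitions a set into cells on which one slope has a small linearization error. It is a functional version of the cap covering of [7].

**Proposition 1** *There is $\kappa=\kappa(n)\ge1$ with the following property. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, $X$ bounded and $t>0$. Suppose that the sets $\partial_t\varphi(x)$, $x\in X$, lie in $B_M$ and have volumes bounded away from zero. Then $X$ has a finite partition into sets $X_a$, with points $z_a\in X_a$ and vectors $\zeta_a\in A_a:=\partial_t\varphi(z_a)$, such that the following hold for $D_a=A_a-A_a$.*

*(i) For all $x\in X_a$ and $d\in D_a$,*

$$
\alpha_\varphi(x,\zeta_a)\le4t,\qquad \partial_{4t}\varphi(x)\subseteq\zeta_a+\kappa D_a,\qquad |d^T(x-z_a)|\le\kappa t.
$$

*(ii) $(\zeta_a-\zeta_b)^T(z_a-z_b)\ge2t$ for $a\ne b$.*

*(iii) $\sum_a\operatorname{vol}D_a\le\kappa M^n$.*

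*Proof* Write $\alpha=\alpha_\varphi$. Suppose that $Y=X\setminus\bigcup_{b<a}X_b$ is nonempty. Choose $z_a\in Y$ such that $\operatorname{vol}\partial_t\varphi(x)\le2\operatorname{vol}A_a$ for all $x\in Y$. Let $\zeta_a$ be the centroid of $A_a$, and put

$$
X_a=\{x\in Y:\alpha(x,\zeta_a)\le4t\}.
$$

For any $x$, the affine function $\ell_x(\xi)=\varphi(x)-\varphi(z_a)-\xi^T(x-z_a)+t$ satisfies

$$
0\le\alpha(x,\xi)\le\ell_x(\xi)\le\alpha(x,\xi)+t,\qquad\xi\in A_a.\tag{4}
$$

Let $x\in X_a$ and $K=5(n+1)$. By (F1), $0\le\ell_x\le Kt$ on $A_a$. This gives the last inequality in (i), and also $A_a\subseteq\partial_{Kt}\varphi(x)$. By (2), the latter set has volume at most $2K^n\operatorname{vol}A_a$. Now (F3) gives the inclusion in (i).

If $b>a$, then $\alpha(z_b,\zeta_a)>4t$. Hence

$$
(\zeta_a-\zeta_b)^T(z_a-z_b)=\alpha(z_b,\zeta_a)+\alpha(z_a,\zeta_b)-\alpha(z_a,\zeta_a)-\alpha(z_b,\zeta_b)>2t,
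$$

which is (ii). By (4), $\ell_{z_b}>2t$ on $\frac12(\zeta_a+A_a)$, whereas $\ell_{z_b}\le2t$ on $A_a\cap A_b$. The bodies $\frac12(\zeta_a+A_a)\subseteq B_M$ are therefore pairwise disjoint. Thus the construction terminates, and (F2) gives (iii). □

The next proposition extends the usual packing bound to the indefinite form in (ii).

**Proposition 2** *Let $0<t\le T$. If $N$ pairs $(x_i,u_i)\in\mathbb R^n\times\mathbb R^n$ satisfy*

$$
t\le(u_i-u_j)^T(x_i-x_j)\le T,\qquad i\ne j,
$$

*then $N\le C_n(T/t)^{n/2}$.*

*Proof* Assume $N\ge2$. Put $q(x,u)=u^Tx$ and $p_i=(x_i-x_1,u_i-u_1)$. Among the $p_i$, choose a basis of their span with largest absolute determinant. It has $m\le2n$ elements. By Cramer's rule, the coordinate vector $h_i$ of $p_i$ lies in $[-1,1]^m$.

The matrix $G$ of $q$ in this basis has entries of the form $\frac12(q(p_i)+q(p_j)-q(p_i-p_j))\in[-T,T]$. Its eigenvalues are thus at most $mT$. At most $n$ of them are positive, since $q$ vanishes on an $n$-dimensional subspace of $\mathbb R^{2n}$.

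Let $G_+$ be the positive part of $G$. The vectors $G_+^{1/2}h_i$ lie in a space of dimension at most $n$. They have norms at most $2n\sqrt T$ and mutual distances at least $\sqrt t$. Comparing volumes gives $N\le(1+4n\sqrt{T/t})^n$. □

### 3.2 Global convergence of the ASM-DC

Let $E$ be the set of $v$ for which Problem (1) has two distinct critical points with the same objective value.

**Theorem 2** *For any convex $f_1,f_2:\mathbb R^n\to\mathbb R$, the set $E$ is a countable union of sets of finite $(n-\frac13)$-dimensional Hausdorff measure.*

*Proof* For an integer $R\ge1$, let $E_R$ consist of those $v$ for which the two points can be chosen in $B_R$ at distance at least $1/R$. It suffices to treat $E_R$. Constants $C$ in this proof may depend on $n,R,f_1,f_2$.

Add $\|x\|^2/2$ to both components. This changes neither $f$ nor the critical points. Put $\varphi=f_1+f_2$ and $t=r^2$, where $r\in(0,1)$ is small. By strong convexity, each $\partial_t\varphi(x)$ contains a ball of radius $r$. Apply Proposition 1 with $X=B_R$. Then $B_r\subseteq D_a$, and so $\|x-z_a\|\le\kappa r$ on $X_a$.

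Split $\zeta_a=\zeta_a^1+\zeta_a^2$ with equality in (3), and put $v_a=\zeta_a^1-\zeta_a^2$. On $X_a$ both errors $\alpha_{f_i}(x,\zeta_a^i)$ lie in $[0,4t]$. Hence $f^{v_a}$ varies by at most $8t$ on $X_a$.

Suppose that $x\in X_a$ is critical for $v$, say $v=\xi_1-\xi_2$ with $\xi_i\in\partial f_i(x)$. By (3), both $\xi_1+\zeta_a^2$ and $\zeta_a^1+\xi_2$ belong to $\partial_{4t}\varphi(x)$. Proposition 1(i) gives $\xi_i-\zeta_a^i\in\kappa D_a$, and consequently

$$
v\in V_a:=v_a+2\kappa D_a,\qquad |f^v(x)-f^v(z_a)|\le(8+2\kappa^2)r^2.\tag{5}
$$

Divide the space of vectors $v$ into cubes $Q$ of side $r$. Let $N(Q)$ be the number of indices $a$ with $V_a\cap Q\ne\emptyset$. The cubes meeting $V_a$ lie in $v_a+(2\kappa+\sqrt n)D_a$. Proposition 1(iii) therefore gives

$$
\sum_QN(Q)\le Cr^{-n},\tag{6}
$$

which is a form of the estimates in [8, 13].

By (6), at most $Cr^{1/3-n}$ cubes have $N(Q)>r^{-1/3}$. Let $Q$ be one of the other cubes and $v\in E_R\cap Q$. By (5), two of the indices counted by $N(Q)$ satisfy

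$$
\|z_a-z_b\|\ge\frac1{2R},\qquad |f(z_a)-f(z_b)-v^T(z_a-z_b)|\le Cr^2.
$$

Thus $E_R\cap Q$ lies in at most $N(Q)^2$ slabs of width $Cr^2$. The part of one slab inside $Q$ is covered by $Cr^{1-n}$ balls of radius $r^2$. Over all these cubes, the number of balls is at most

$$
Cr^{1-n}\,r^{-1/3}\sum_QN(Q)\le C(r^2)^{1/3-n}.
$$

We have covered $E_R$ by $Cr^{1/3-n}$ cubes of side $r$ and $C(r^2)^{1/3-n}$ balls of radius $r^2$. The sum of their diameters raised to the power $n-\frac13$ stays bounded as $r\to0$. □

**Theorem 3** *Let $v\notin E$ and let $\mathcal L$ be bounded. Then, for all admissible parameters and all choices of subgradients, the whole sequence $\{x_l\}$ of Algorithm 1 converges to a critical point of Problem (1).*

*Proof* The sequence stays in $\mathcal L$, and $f^v(x_l)$ decreases to a finite limit $f_\infty$. By Theorem 1, $\tau_l,\delta_l\to0$.

Suppose that an accumulation point $\bar x$ of the whole sequence is not critical. By upper semicontinuity of the subdifferentials, there are $\gamma,\rho>0$ such that

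$$
\|\xi_1-v-\xi_2\|\ge\gamma\quad\text{for all }\xi_1\in\operatorname{conv}\partial f_1(B_{2\rho}(\bar x)),\ \xi_2\in\partial f_2(B_\rho(\bar x)).
$$

Let $\tau_l\le\rho$, $\delta_l\le\gamma$ and $x_l\in B_\rho(\bar x)$. Since $\|d\|\le1$, all trial points of iteration $l$ lie in $B_{2\rho}(\bar x)$. Hence $\|\bar w\|\ge\gamma$, the iteration is not null, and

$$
c_2\gamma\|x_{l+1}-x_l\|\le f^v(x_l)-f^v(x_{l+1}).\tag{7}
$$

Choose such an $l$ with $\|x_l-\bar x\|\le\rho/2$ and $f^v(x_l)-f_\infty\le c_2\gamma\rho/2$. Summing (7) shows, by induction, that all later points stay in $B_\rho(\bar x)$. No later iteration is null, contrary to Theorem 1.

All accumulation points are therefore critical, and all have the value $f_\infty$. Since $v\notin E$, there is only one. □

**Remark 1** The last step applies to any bounded sequence whose values converge and whose accumulation points are critical. In particular, for $v\notin E$ every bounded sequence of the classical DC algorithm converges, by [10, Theorem 3.1(a),(b)].

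### 3.3 The model and the proposed algorithm

We turn to global minimization, first on a ball $X=B_R(x_0)$. Let $L_2$ bound the norms of the subgradients of $f_2$ on $X$. Given $x_j\in X$ and $\xi_j\in\partial f_1(x_j)$ for $0\le j<k$, define

$$
m_k(x)=\max_{j<k}\{f_1(x_j)+\xi_j^T(x-x_j)\},\qquad h_k(x,s)=\min_{j<k}\{f_2(x_j)+s^T(x-x_j)\}.
$$

The model $m_k$ retains all augmented subgradients of $f_1$ computed so far. We have $m_k\le f_1$, and $h_k(x,s)\ge f_2(x)$ when $s\in\partial f_2(x)$. Hence

$$
\beta_k:=\min\{m_k(x)-h_k(x,s):x\in X,\ \|s\|\le L_2\}\le\min_Xf.\tag{8}
$$

Lower bounds of this type are classical in global DC optimization [20]. Our contribution is their analysis under perturbation.

**Algorithm 2 (global method on a ball).**

*Data:* $x_0$, $R$, $L_2$ and $\varepsilon\ge0$.

*Step 0.* Call the oracle at $x_0$ and put $k=1$.

*Step 1.* Find a solution $(x_k,s_k)$ of the problem in (8), and call the oracle at $x_k$.

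*Step 2.* If $\min_{j\le k}f(x_j)-\beta_k\le\varepsilon$, return the best point found. Otherwise increase $k$ by one and go to Step 1.

The problem in (8) is nonconvex, but solving it requires no oracle calls. By (8), the returned point is an $\varepsilon$-minimizer on $X$. Put $e_k=f(x_k)-\beta_k$ and

$$
I(t)=\{k\ge1:t/2<e_k\le t\}.
$$

**Proposition 3** *For $k\in I(t)$, the point $x_k$ is a $t$-minimizer of $f$ on $X$. One can choose $u_k\in\{\xi_k,s_k\}$ and divide $I(t)$ into nine classes so that*

$$
f_1(x)\ge f_1(x_k)+u_k^T(x-x_k)-t,\qquad x\in X,\ k\in I(t),\tag{9}
$$

*and $(u_k-u_j)^T(x_k-x_j)\ge t/8$ for distinct $j,k$ in the same class.*

*Proof* The first claim follows from (8). Write $e_k=e_k'+e_k''$, where

$$
e_k'=f_1(x_k)-m_k(x_k),\qquad e_k''=h_k(x_k,s_k)-f_2(x_k).
$$

The indices with $e_k'\ge t/8$ form one class, with $u_k=\xi_k$. Here (9) is clear, and for $j<k$,

$$
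(\xi_k-\xi_j)^T(x_k-x_j)\ge f_1(x_k)-f_1(x_j)-\xi_j^T(x_k-x_j)\ge e_k'.
$$

For the other indices, $e_k'<t/8$ and $e_k''>3t/8$, and we take $u_k=s_k$. The point $x_k$ minimizes $m_k(x)-s_k^Tx$ on $X$. Therefore (9) holds with $e_k'$ in place of $t$. For two such indices $j<k$, this inequality and the definition of $h_k$ give

$$
s_j^T(x_k-x_j)\le f_1(x_k)-f_1(x_j)+e_j',\qquad s_k^T(x_k-x_j)\ge f_2(x_k)-f_2(x_j)+e_k''.
$$

Thus $(s_k-s_j)^T(x_k-x_j)\ge f(x_j)-f(x_k)+t/4$. The values $f(x_k)$ lie in an interval of length $t$. Dividing it into eight equal parts produces the remaining classes. □

### 3.4 Complexity and global convergence

Let $L\ge L_2$ bound the norms of the subgradients of $f_1$ on $X$, and let $0<\sigma\le L$. We apply Algorithm 2 to $f^v$ with $v\in B_\sigma$. Expectations refer to the uniform distribution on $B_\sigma$.

**Proposition 4** *Let $0<t\le8LR$. Then $|I(t)|\le C_n(LR/t)^{n/2}$ for every $v\in B_\sigma$. Moreover, there is a Borel function $M_t$ such that, for all choices made by the algorithm,*

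$$
|I(t)|\le C_nM_t(v),\qquad \mathbb E\,M_t\le C_n(L/\sigma)^{n/2}.
$$

*Proof* Put $\varphi(x)=\min_{y\in X}\{f_1(y)+2L\|x-y\|\}$. This convex function equals $f_1$ on $X$. For $x\in X$,

$$
\partial_t\varphi(x)=\{u\in B_{2L}:f_1(y)\ge f_1(x)+u^T(y-x)-t\ \text{ for all }y\in X\}.
$$

This set contains a ball of radius $\min\{L,t/(2R)\}$, so Proposition 1 applies.

Apply Proposition 3 to the components $f_1-v^Tx$ and $f_2$. It gives $u_k+v\in\partial_t\varphi(x_k)$ for $k\in I(t)$. Within a class, the products $(u_k-u_j)^T(x_k-x_j)$ lie between $t/8$ and $8LR$. Proposition 2 proves the first claim.

If $x_j$ and $x_k$ lie in the same cell $X_a$, their product is at most $4\kappa^2t$ by Proposition 1(i). By Proposition 2, each cell therefore accounts for at most $C_n$ indices of $I(t)$.

Next suppose that $X_a$ contains a $t$-minimizer $x$ of $f^v$ on $X$. Take $\eta\in\partial f_2(x)$ and put $u=\eta+v$. Near-optimality of $x$ and convexity of $f_2$ give $u\in\partial_t\varphi(x)$. Hence

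$$
\begin{aligned}
f^v(z_a)-f^v(x)&\le f_1(z_a)-f_1(x)-u^T(z_a-x)\\
&\le t+(\zeta_a-u)^T(z_a-x)\le(1+\kappa^2)t.
\end{aligned}
$$

Put $K=2+\kappa^2$ and define the closed sets

$$
U_a=\{v\in B_\sigma:z_a\text{ is a }Kt\text{-minimizer of }f^v\text{ on }X\}.
$$

We have shown that $|I(t)|\le C_nM_t(v)$, where $M_t(v)$ counts the indices $a$ with $v\in U_a$.

To estimate its mean, put $\Lambda=L/\sigma$ and consider the sets $\zeta_a+\Lambda U_a\subseteq B_{3L}$. Suppose that $\zeta_a+\Lambda v=\zeta_b+\Lambda v'$ with $a\ne b$, $v\in U_a$ and $v'\in U_b$. Adding the two near-optimality inequalities gives $(v-v')^T(z_a-z_b)\ge-2Kt$. Together with Proposition 1(ii), this yields

$$
2t\le(\zeta_a-\zeta_b)^T(z_a-z_b)\le2K\Lambda t.
$$

By Proposition 2, no point belongs to more than $C_n\Lambda^{n/2}$ of these sets. Consequently,

$$
\Lambda^n\sum_a\operatorname{vol}U_a\le C_n\Lambda^{n/2}\operatorname{vol}B_{3L}.
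$$

Division by $\Lambda^n\operatorname{vol}B_\sigma=\operatorname{vol}B_L$ finishes the proof. □

**Theorem 4** *Under the assumptions of this subsection, let $0<\varepsilon\le\sigma R$. For every $v\in B_\sigma$, Algorithm 2 returns an $\varepsilon$-minimizer of $f^v$ on $X$ within $C_n(LR/\varepsilon)^{n/2}$ oracle calls. The number of calls is also bounded by a Borel function of $v$ with mean at most*

$$
C_n\Big(\frac L\sigma\Big)^{n/2}\Big(1+\ln\frac{\sigma R}{\varepsilon}\Big).
$$

*Proof* The terms with $j=0$ in the models give $e_k',e_k''\le4LR$. Put $t_j=2^{-j}\,8LR$. The number of calls is at most

$$
2+\sum_{j\ge0:\ t_j>\varepsilon}|I(t_j)|.\tag{10}
$$

The first bound of Proposition 4 makes this a geometric sum and proves the first claim. It also bounds the total of the terms with $t_j\ge\sigma R$ by $C_n(L/\sigma)^{n/2}$. At most $1+\log_2(\sigma R/\varepsilon)$ terms remain, and the second bound applies to each. □

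For Problem (1), neither a radius nor a Lipschitz constant has to be known. Run a copy of Algorithm 2 with $\varepsilon=0$ on each ball $B_R(x_0)$, $R=1,2,\dots$. Give the $k$th oracle call to copy $R$ when $k$ is an odd multiple of $2^{R-1}$. A copy that has stopped repeats its last call.

Copy $R$ first evaluates $x_0$ and the vertices of the cube $x_0+[-R-1,R+1]^n$. If $H$ is the largest value of $f_2$ at these vertices, then $2f_2(x_0)-H\le f_2\le H$ on the cube. The copy can therefore use $L_2=2(H-f_2(x_0))$. Let $y_k$ be a best point among the first $k$ calls of this combined method.

**Theorem 5** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex and $x_0\in\mathbb R^n$.*

*(i) For every $v$ with $\mathcal L$ bounded, $f^v(y_k)-\min f^v=O(k^{-2/n})$, and all accumulation points of $\{y_k\}$ are global minimizers.*

*(ii) For almost every such $v$, the global minimizer $x^*$ is unique and*

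$$
\|y_k-x^*\|\le\exp(-k/\ln^2k)\qquad\text{for all sufficiently large }k.
$$

*Proof* Fix integers $R$ and $L=\sigma$ as in this subsection. There are countably many such pairs. It therefore suffices to consider $v\in B_L$ with $\mathcal L\subseteq X=B_R(x_0)$. All $y_k$ lie in $\mathcal L$, and copy $R$ receives at least $2^{-R}k-1$ of the first $k$ calls. Theorem 4 gives (i).

By Proposition 4, the series $\sum_{j\ge2}M_{t_j}(v)/(j\ln^{3/2}j)$ has finite mean. For almost every $v$ it converges, and then

$$
\sum_{j\le J}M_{t_j}(v)=O(J\ln^{3/2}J).
$$

By (10), there is $c>0$ such that, for large $k$,

$$
f^v(y_k)-\min f^v\le\exp(-ck/\ln^{3/2}k).\tag{11}
$$

The function $F(v)=\max_{x\in X}\{v^Tx-f(x)\}$ is convex and Lipschitz. By Alexandrov's theorem (see [17]), it has a second-order expansion at almost every $v$. At such a point, with $x^*=\nabla F(v)$, there is $C>0$ such that

$$
F(v+w)\le F(v)+w^Tx^*+C\|w\|^2\qquad\text{for all }w.
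$$

A $t$-minimizer $x$ of $f^v$ on $X$ satisfies $F(v+w)\ge F(v)+w^Tx-t$. Taking $w=(x-x^*)/(2C)$ gives $\|x-x^*\|^2\le4Ct$. The case $t=0$ proves uniqueness, and (11) gives the rate. □

## 4 Examples and lower bounds

We first show that Theorem 3 cannot hold for all $v$.

**Example 1** Let $n=1$ and $v=0$. For $m\ge0$ put $a_m=c_22^{-m}$ and $p_m=(-1)^m(1+a_m)$. Define

$$
f(x)=\max\{|x|-1,0\}^2,\qquad f_2(x)=\sum_ma_m|x-p_m|,\qquad f_1=f+f_2.
$$

Then $\partial f_1(p_m)-\partial f_2(p_m)=(-1)^m[0,4a_m]$. Put

$$
b_m=\frac{a_m^2-a_{m+1}^2}{c_2|p_m-p_{m+1}|}\in(0,a_m/2].
$$

Start Algorithm 1 at $p_0$. At $p_m$, choose equal subgradients until the resulting null iterations give $\tau_l\le a_m$ and $\delta_l\le b_m$. Then choose $\xi_1-\xi_2=(-1)^mb_m$. The trial step decreases $f$ by at least $\tau_la_m$, so Step 4 is reached.

The convex function $\lambda\mapsto f(p_m+\lambda d)-f(p_m)+c_2\lambda b_m$ is negative at $\tau_l$ and vanishes at $|p_m-p_{m+1}|$. The next point is thus $p_{m+1}$, and the sequence accumulates at both $1$ and $-1$.

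In $\mathbb R^n$, add $\|x'\|^2/2$ to $f_1$, where $x'$ denotes the other coordinates. The same run then occurs from $(p_0,v')$ for every $v$ in the hyperplane of vectors $(0,v')$.

The next construction uses digit expansions, in the tradition of Whitney's example [21].

**Proposition 5** *For every $s<n-\frac13$ there are convex $f_1,f_2$ with Lipschitz gradients for which $E$ has Hausdorff dimension greater than $s$.*

*Proof* Adding $\|x'\|^2/2$ as above replaces $E$ by $E\times\mathbb R^{n-1}$, so we may take $n=1$.

Fix $\lambda\in(0,1/8)$. Let $\Omega$ be the set of pairs $\omega=(a,b)$ of binary sequences indexed by $j\ge1$. Two elements are at distance $\lambda^m$ if their pairs $(a_j,b_j)$ first differ at $j=m$. The Hausdorff dimension of $\Omega$ is $\ln4/\ln(1/\lambda)$, which tends to $2/3$ as $\lambda\to1/8$. Put

$$
\begin{aligned}
d_k^0&=4a_k+2b_{2k-1}+b_{2k},& g^0&=\textstyle\sum_jb_j\lambda^j,\\
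d_k^1&=4b_k+2a_{2k-1}+a_{2k},& g^1&=2\textstyle\sum_ja_j\lambda^j.
\end{aligned}
$$

For $i=0,1$, let $\pi_k^i\omega$ keep the bits that occur in $d_1^i,\dots,d_k^i$ and set all others to zero. It lies within $\lambda^k$ of $\omega$.

Let $\eta\in(0,1/2)$. On the Banach space of Lipschitz functions $V:\Omega\to\mathbb R$ vanishing at the zero element, define

$$
T^iV(\omega)=\eta\sum_kd_k^i(\omega)\lambda^k\big(V(\omega)-V(\pi_k^i\omega)\big).
$$

Take two elements at distance $\lambda^m$. For $2k<m$, their $k$th summands differ by at most $7\lambda^{k+m}\operatorname{Lip}V$. For $2k\ge m$, each summand has absolute value at most $7\lambda^{2k}\operatorname{Lip}V$. Hence $\|T^i\|=O(\eta)$. For small $\eta$, the contraction principle gives a solution of

$$
V=g^1-g^0+T^0V-T^1V.\tag{12}
$$

The four possible digits $2a_j-b_j$ are distinct, so $g^1-g^0$ is bi-Lipschitz. For small $\eta$, so is $V$.

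At the points $x^i(\omega)=i+\eta\sum_kd_k^i(\omega)\lambda^k\in[i,i+\eta]$, prescribe

$$
f(x^i(\omega))=g^i(\omega)+\eta\sum_kd_k^i(\omega)\lambda^kV(\pi_k^i\omega),\qquad f'(x^i(\omega))=V(\omega).
$$

Let $x=x^i(\omega)$ and $y=x^i(\omega')$, where the digits $d_k^i$ first differ at $k=m$. Since $\lambda<1/8$, the distance $|x-y|$ is at least a constant times $\lambda^m$. Also $g^i(\omega)-g^i(\omega')=O(\lambda^{2m})$. The summands with $k<m$ agree, and the elements $\omega'$, $\pi_k^i\omega$, $\pi_k^i\omega'$ with $k\ge m$ lie within $\lambda^m$ of $\omega$. It follows that

$$
|f'(y)-f'(x)|\le C|y-x|,\qquad |f(y)-f(x)-f'(x)(y-x)|\le C|y-x|^2.
$$

These inequalities also hold for points with different superscripts, which are at least $1/2$ apart. By Whitney's extension theorem [19, Chapter VI], data satisfying them on a compact set extend to a function on $\mathbb R$ with Lipschitz derivative. Take $f_2=Hx^2$ and $f_1=f+f_2$ with $H$ large.

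Both $x^0(\omega)$ and $x^1(\omega)$ are critical for $v=V(\omega)$. Their objective values are $(g^i-iV-T^iV)(\omega)$, and these agree by (12). Thus $E\supseteq V(\Omega)$, which has the dimension of $\Omega$. □

Finally, the mean bound of Theorem 4 has the optimal order. The proof applies the classical device of hiding a well [12] at all scales.

**Theorem 6** *There is $c_n>0$ with the following property. Let $0<\sigma\le L$ and $0<\varepsilon\le c_n\sigma R$. Consider a possibly randomized method that is given $v$. Suppose that it returns an $\varepsilon$-minimizer of $f^v$ on $B_R$ with probability at least $2/3$, for every $v\in B_\sigma$ and all convex components whose subgradients on $B_R$ have norm at most $L$. Then, for one such pair of components and $v$ uniform on $B_\sigma$, its expected number of oracle calls is at least*

$$
c_n(L/\sigma)^{n/2}\ln(\sigma R/\varepsilon).
$$

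*Proof* By scaling, take $R=1$ and $L=4$. Put $\mu=\sigma/32$, $f_1=(1+\mu)\|x\|^2$ and $f_2=\|x\|^2$. With probability $32^{-n}$ we have $\|v\|\le\mu$. Fix such a $v$. Up to an additive constant, $f^v(x)=\mu\|x-x^*\|^2$, where $x^*=v/(2\mu)\in B_{1/2}$.

Put $\theta=\sqrt{2\mu}\le1/2$. For $p$ in the annulus $\sqrt{2\varepsilon/\mu}\le\|p-x^*\|\le1/2$, let $\rho_p=\theta\|p-x^*\|$. Replace $f_2$ by the admissible component

$$
\max\{\|x\|^2,\ 2p^Tx-\|p\|^2+\rho_p^2\}.
$$

This changes nothing outside $B_{\rho_p}(p)$. It makes the value at $p$ at least $2\varepsilon$ lower than the former minimum. Every $\varepsilon$-minimizer of the new objective therefore lies in this ball. With the same random choices, the runs on the two instances agree until the ball is queried. Hence the run on the original instance queries or returns a point of the ball with probability at least $2/3$.

Take a maximal disjoint family of these balls, with $N$ members. The expected number of calls is at least $2N/3-1$. By maximality, each $y$ in the annulus has a chosen centre $p$ with $\|y-p\|\le\rho_y+\rho_p$. This implies $\|y-p\|\le4\rho_p$ and $\|y-x^*\|\ge\|p-x^*\|/3$. Integrating $\|y-x^*\|^{-n}$ over the annulus gives

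$$
N(12\theta)^n\ge\frac n2\ln\frac{\mu}{8\varepsilon}.
$$

For sufficiently small $c_n$, averaging over $v$ proves the claim. □

## 5 Conclusions

For arbitrary finite convex components and a bounded level set, the ASM-DC converges to a single critical point unless the linear term lies in a set of dimension at most $n-1/3$. This exponent is sharp for coincidences of critical values. For divergence of the algorithm itself, Example 1 and Theorem 3 place the largest possible dimension between $n-1$ and $n-1/3$; its exact value remains open.

Keeping all augmented subgradients and minimizing a global model gives nearly linear convergence to the global minimizer for almost every linear term. On a ball, it attains the optimal order of smoothed oracle complexity in each fixed dimension. The constants grow rapidly with $n$ and the model problems are nonconvex, so we make no claim about practical performance on large problems.
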